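# Robustness in Neural Computation: A Short Proof of the Capacity Bound for Random Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Consider $n$ neurons that store $m$ independent, uniformly random memories by the outer-product algorithm, each link being kept independently with probability $p$. We show that one synchronous step, started from a memory whose components are flipped independently with probability $\rho<1/2$, misses a given component with probability at most $(1-(1-2\rho)^2p/2m)^{n-1}$. The proof takes a few lines and rests on the inequalities of Markov and Bernoulli. A union bound then gives both capacity theorems of Venkatesh (1992), including their second-order terms. In particular, *if $\rho$ is fixed and $pn^2\to\infty$, then up to $(1-2\rho)^2pn/(2\log pn^2)$ memories are all recovered from their probes with probability tending to one.* The original hypothesis for error correction, that the average degree be at least of order $\log^\gamma n$ for some $\gamma>3$, is not needed.**

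*Index Terms*—**Associative memory, outer-product algorithm, random graph, error correction, Bernoulli's inequality.**

## I. Introduction

### A. The Problem

An associative memory ought to keep working when many of its links are cut. For Hopfield's model [3] with all links present, McEliece *et al.* [4] found a capacity of order $n/\log n$ under random errors, and Komlós and Paturi [5] obtained this order under worst case errors. Worst case errors were later treated on fixed sparse graphs by Komlós and Paturi [6], and on random graphs by Löwe and Vermet [7]. The latter result, for Erdős–Rényi graphs, needs an average degree at least a constant times $\log^2 n$, uses several update steps, and leaves the constant in the capacity unspecified.

The closest work is that of Venkatesh [1] (see also [2]), who gave explicit constants for randomly cut links and random errors. His Theorem 1, on stability, is proved with a moment generating function, a Gaussian bound on $\cosh$, and series expansions. His Theorem 2, on error correction, needs a second and longer argument. There a large deviation central limit theorem confines the degree and the signal term to narrow windows, the noise is estimated conditionally, and two auxiliary exponents are balanced. This balancing requires $pn=\Omega(\log^\gamma n)$ with $\gamma>3$.

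We replace both arguments by one estimate.

*For independent uniform memories and independent errors at rate $\rho<1/2$, a neuron that listens to $d$ other neurons errs in one step with probability at most $\bigl(1-(1-2\rho)^2/2m\bigr)^d$.*

The estimate holds for every $d$ and $m$, so it can be averaged over the random degree exactly. No concentration of the degree or of the signal is used, and stability is the case $\rho=0$.

The underlying method is classical. We apply Markov's inequality to a product of linear factors, which is Chernoff's bound in another parametrisation. Such products occur in the likelihood ratio and Impagliazzo–Kabanets proofs surveyed in [8], and as the capital of a bettor in [9]. The reduction to a sum of independent signs and the final union bound are as in [1], [4]. Our contribution is to notice that, with a suitable coefficient in the linear factors, Bernoulli's inequality gives the required constant at once, for every $m$ and $\rho$.

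*Notation:* We write $[n]=\{1,\dots,n\}$. A *sign* is a random variable with values $\pm1$, and it is *fair* if its mean is zero. Logarithms are natural, and limits are taken as $n\to\infty$. The parameters $p\in(0,1]$ and $m\ge1$ may depend on $n$.

### B. The Setting

The graph is described by independent indicators $\pi_{ij}$, $i,j\in[n]$, each equal to $1$ with probability $p$. Neuron $i$ listens to the set
$$J_i=\{j\ne i:\pi_{ij}=1\}.$$
Given weights $w_{ij}$, one synchronous step sends $u\in\{-1,1\}^n$ to the vector with components $\operatorname{sgn}\sum_{j\in J_i}w_{ij}u_j$, where $\operatorname{sgn}0=1$.

### C. The Algorithm

The memories $u^1,\dots,u^m\in\{-1,1\}^n$ have independent fair components, and the outer-product weights are
$$w_{ij}=\sum_{\beta=1}^m u_i^\beta u_j^\beta .$$
Fix $0\le\rho<1/2$ and put $\theta=1-2\rho$. The *probe* $\hat u^\alpha$ is obtained by flipping each component of $u^\alpha$ independently with probability $\rho$. The graph, the memories and the flips are mutually independent.

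## II. Stable Memories and Error Correction

*Definition 1:* The memory $u^\alpha$ is *recovered* if one synchronous step sends $\hat u^\alpha$ to $u^\alpha$. For $\rho=0$ this means that $u^\alpha$ is a fixed point.

**Theorem 1:** Fix $0\le\rho<1/2$ and $\epsilon>0$. Suppose that $L=\log (pn^2)\to\infty$.

a) If
$$m\le\frac{\theta^2pn}{2L}\left[1+\frac{\log L+\log(2\epsilon/\theta^2)+o(1)}{L}\right],\tag{1}$$
then all $m$ memories are recovered with probability at least $1-\epsilon-o(1)$.

b) If
$$m\le\frac{\theta^2pn}{2\log n}\left[1+\frac{\log\epsilon+o(1)}{\log n}\right],\tag{2}$$
then the expected number of recovered memories is at least $[1-\epsilon-o(1)]m$.

*Remarks:* The $o(1)$ terms in (1) and (2) are arbitrary null sequences of either sign. They therefore cover the remainders $O_\epsilon(\log L/L^2)$ and $O_\epsilon(1/\log^2n)$ in the brackets of [1]. Taking $\rho=0$ gives Theorem 1 of [1]. General $\rho$ gives Theorem 2 of [1] without its hypothesis on the degree.

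As in the proofs of [1], probabilities are taken over the graph, the memories and the probes together. The notion of "dominance" in [1] could also be read conditionally on the graph and the memories. Appendix A proves that version as well; nothing in this section depends on it.

*Proof:* Fix $i$ and $\alpha$. Component $i$ of $u^\alpha$ is output correctly whenever
$$X=u_i^\alpha\sum_{j\in J_i}w_{ij}\hat u_j^\alpha=\sum_{j\in J_i}\sum_{\beta=1}^m Z_j^\beta,\qquad Z_j^\beta=u_i^\alpha u_i^\beta u_j^\beta\hat u_j^\alpha,$$
is positive.

**Lemma 1:** For all $n$, $m$, $p$ and $0\le\rho<1/2$,
$$P\{X\le0\}\le\left(1-\frac{\theta^2p}{2m}\right)^{n-1}.$$

*Proof:* Condition on the graph $G$ and let $d=|J_i|$. The $d$ signs $Z_j^\alpha=u_j^\alpha\hat u_j^\alpha$ are independent with mean $\theta$. Each sign $Z_j^\beta$ with $\beta\ne\alpha$ contains a fair factor $u_j^\beta$ that occurs in no other. So $X$ is a sum of $dm$ independent signs, of which $d$ have mean $\theta$ and the rest are fair.

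Put $t=\theta/m$, so that $mt^2=\theta t$. If $t=1$, then $m=1$, $\rho=0$ and $X=d$, and (5) below is trivial. Otherwise consider the positive random variable
$$W=\prod_{j\in J_i}\prod_{\beta=1}^m\bigl(1-tZ_j^\beta\bigr),\qquad\text{for which}\quad E(W\mid G)=(1-\theta t)^d.\tag{3}$$
If $X\le0$, at least half of the signs equal $-1$, so each factor $1-t$ can be paired with a factor $1+t$. There are at most $dm/2$ pairs, and the unpaired factors exceed $1$. By Bernoulli's inequality $(1-t^2)^m\ge1-mt^2$, we then have
$$W\ge(1-t^2)^{dm/2}\ge(1-mt^2)^{d/2}=(1-\theta t)^{d/2}.\tag{4}$$
Markov's inequality and $\sqrt{1-x}\le1-x/2$ now give
$$P\{X\le0\mid G\}\le(1-\theta t)^{d/2}\le z^d,\qquad z=1-\frac{\theta^2}{2m}.\tag{5}$$
Finally, $d$ is binomial with parameters $n-1$ and $p$, so $Ez^d=(1-p+pz)^{n-1}$. $\square$

Write the right side of (1) or (2) as $\theta^2pn/(2s)$. Since $L/(1+A/L)=L-A+o(1)$ whenever $A^2=o(L)$, and likewise with $\log n$ in place of $L$,
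$$s=L-\log(2\epsilon L/\theta^2)+o(1)\ \text{ in a)},\qquad s=\log(n/\epsilon)+o(1)\ \text{ in b)}.$$
In both cases $s=O(\log n)$ and $\theta^2p/2m\ge s/n$. Lemma 1 therefore gives
$$P\{X\le0\}\le e^{-s+s/n}=[1+o(1)]e^{-s}.$$

In a), we take a union bound over the $nm$ pairs $(i,\alpha)$. Some memory fails to be recovered with probability at most
$$[1+o(1)]\,nm\,e^{-s}\le[1+o(1)]\,\frac{\theta^2pn^2}{2s}\cdot\frac{2\epsilon L}{\theta^2pn^2}=\epsilon+o(1).$$

In b), a given memory fails with probability at most $[1+o(1)]ne^{-s}=\epsilon+o(1)$. Summing over $\alpha$ completes the proof. $\square$

*Remarks:* With $\tanh r=t$ we have $W=(1-t^2)^{dm/2}e^{-rX}$, which is the link with Chernoff's bound. In the product form the fair signs drop out of the expectation (3), and the lower bound (4) is just the square root of that expectation.

One could instead quote Hoeffding's inequality [10], which gives $e^{-\theta^2d/2m}$ in place of (5). This is enough when $pn/\log^2n\to\infty$, but it does not cover the whole range. For example, Theorem 1b) allows $\rho=0$, $m=2$ and $pn=4.2\log n$. There the averaged Hoeffding bound is about $n^{-0.93}$, too large for a union bound over $n$ neurons, whereas Lemma 1 gives $n^{-1.05+o(1)}$.

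The proof uses only one row of $(\pi_{ij})$ at a time. Theorem 1 thus also holds for the undirected random graph, in which $\pi_{ij}=\pi_{ji}$.

## III. The Sparsity Threshold

Stable storage was obtained in [1] at an average degree of order $\log n$, but error correction only above $\log^3n$. In the model of Section I-B, the order $\log n$ is right for both.

**Corollary 1:** Fix $m\ge1$, $0\le\rho<1/2$ and a constant $K>0$.

a) If $pn\ge K\log n$ and $K>2m/\theta^2$, then all $m$ memories are recovered with probability tending to one.

b) If $pn\le K\log n$ and $K<1$, then any given memory is recovered with probability tending to zero.

*Proof:* In a), Lemma 1 bounds the probability of failure by $m\,n^{1-\theta^2K/2m+o(1)}$, which tends to zero.

In b), a neuron with $J_i=\emptyset$ outputs $+1$, and so errs if $u_i^\alpha=-1$. The $n$ events $\{J_i=\emptyset,\ u_i^\alpha=-1\}$ are independent, and each has probability $\frac12(1-p)^{n-1}\ge n^{-K-o(1)}$. The probability that none occurs is at most $\exp(-n^{1-K-o(1)})$. $\square$

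## IV. Conclusion

Both capacity theorems of [1] follow from the three relations (3)–(5), one binomial average and a union bound. The condition $pn=\Omega(\log^\gamma n)$, $\gamma>3$, came from localising the degree and the signal, and it disappears with that step. Like the theorems of [1], Theorem 1 is a lower bound on capacity under random errors. We make no claim about worst case errors or about a matching upper bound on $m$.

## Appendix A: Conditioning on the Network

Let $f_\alpha$ be the conditional probability, given the graph and the memories, that $u^\alpha$ is not recovered. A stricter reading of "dominance" in [1] asks that $f_\alpha$ be small for most networks. For $\rho=0$ we have $f_\alpha\in\{0,1\}$, and this is Theorem 1 itself. For $\rho>0$ it follows from the standard refinement of Chernoff's bound by a change of measure, as in Bahadur and Rao [11].

**Proposition A1:** Assume the hypotheses of Theorem 1, with $\rho>0$. There is a sequence $\delta_n\to0$ such that $P\{\max_\alpha f_\alpha>\delta_n\}\to0$ under (1), and $P\{f_\alpha>\delta_n\}\to0$ uniformly in $\alpha$ under (2).

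*Proof:* Keep the notation of Section II, and fix a graph with $d\ge1$. Let $Q$ be the probability measure with density $W/E(W\mid G)$. The signs remain independent under $Q$. If $m\ge2$, those with $\beta\ne\alpha$ have mean $-t\in[-1/2,0]$. If $m=1$, all are fair. In either case at least $dm/2$ of them have a mean $\mu$ with $|\mu|\le1/2$. For such a sign and $|x|\le\pi$,
$$\bigl|E_Qe^{\mathrm{i}xZ/2}\bigr|^2=1-(1-\mu^2)\sin^2(x/2)\le e^{-3x^2/4\pi^2}.$$
Fourier inversion for the integer-valued variable $(X+dm)/2$ gives
$$\max_kQ\{X=k\}\le\frac1{2\pi}\int_{-\infty}^{\infty}e^{-3dmx^2/16\pi^2}\,dx\le\frac3{\sqrt{dm}}.$$

On the event $\{X=-k\}$, $k\ge0$, the pairing in (4) leaves $k$ unpaired factors, so $W\ge(1-\theta t)^{d/2}(1+t)^k$. Consequently
$$P\{X\le0\mid G\}=(1-\theta t)^dE_Q\bigl(W^{-1};X\le0\bigr)\le\frac{3z^d}{\sqrt{dm}}\sum_{k\ge0}(1+t)^{-k}\le\frac{9z^d}{\theta}\sqrt{\frac m{d+1}}.$$
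The final bound is trivially valid for $d=0$ too.

Reweighting the law of $d$ by $z^d/Ez^d$ gives a binomial law with parameters $n-1$ and $p'=pz/(1-p+pz)\ge p/2$. Under this law the mean of $1/(d+1)$ is $[1-(1-p')^n]/(np')\le2/(pn)$. By Jensen's inequality,
$$P\{X\le0\}\le9\sqrt{\frac{2m}{\theta^2pn}}\;Ez^d\le\frac{9}{\sqrt s}\left(1-\frac{\theta^2p}{2m}\right)^{n-1}.$$

The union bounds of Section II thus gain a factor $9/\sqrt s$. They give $\sum_\alpha Ef_\alpha=O(s^{-1/2})$ under (1), and $Ef_\alpha=O(s^{-1/2})$ under (2). Since $s\to\infty$, Markov's inequality with $\delta_n=s^{-1/4}$ proves the proposition. $\square$
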